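# Bahadur representations for quantile regression without smoothness or identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quantile regression over an arbitrary compact set of regression vectors. The observations are independent, and their distribution functions are smooth at the quantile of interest. We bound the distance between the fit and a weighted least squares fit to pseudo-observations. The bound depends on the model only through two radii and a Rademacher width, and grid models attain it up to a constant factor. For locally misspecified models of bounded local complexity, with densities at the quantile bounded away from zero, the root mean square remainder has the optimal order $n^{-3/4}$. For analytic parametric models and convergent designs of full support we also obtain a Gaussian approximation with error $O_P(n^{-3/4})$. It is uniform over parameter values and compact submodels, and it needs no identifiability, rank or interior point condition.

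*Keywords and Phrases:* nonlinear quantile regression, Bahadur representation, local misspecification, weak identification, focused model selection

*AMS Subject Classification:* 62J02, 62F12, 62E17

## 1 Introduction

Inference for the regression quantiles of Koenker and Bassett (1978) usually starts from a linear approximation. For sample quantiles its error is of exact order $n^{-3/4}$ in probability [see Bahadur (1966); Kiefer (1967)]. Jurečková (1984) and He and Shao (1996) gave representations for regression problems, and Portnoy (2012) obtained a finer distributional approximation in linear models. Oberhofer and Haupt (2016) proved asymptotic normality in regular nonlinear models with dependent errors.

Our starting point is Theorem 3.2 of Behl, Claeskens and Dette (2012), henceforth BCD. It gives a normal limit for nonlinear regression quantiles under local misspecification, and their focused information criterion (FIC) is derived from it. The theorem requires a twice differentiable regression function, nonsingular information matrices and an identifiability inequality. The last two conditions fail in the dose response models of BCD when the drug effect is itself of order $n^{-1/2}$.

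Several kinds of irregularity have been treated before. Geyer (1994) derived limits of identified M-estimators on sets with a tangent cone. Parker (2019) and Cui, Sun and Zhou (2025) considered linear quantile regression under inequality constraints, and Brunel (2025) treated convex losses on fixed convex sets. Andrews and Cheng (2012) developed a uniform theory for models that lose identification when a designated subvector vanishes. Watanabe (2009) studied singular models with an analytic likelihood. Each of these approaches uses a description of the local geometry of the model. We know of no earlier Bahadur representation that dispenses with such a description.

This paper provides one. We compare the quantile regression fit with a projection of pseudo-observations onto the model itself, so that the model is never linearized. Pseudo-observations of this kind were used by Cox (1983) for robust smoothing splines. Under a smoothness condition on the error distributions we prove the following results.

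- Theorem 3.1 is a finite sample representation for every compact model. Theorem 5.1 shows that its bound is attained.
- Theorem 3.2 gives the remainder $O_P(n^{-3/4})$ under local misspecification, a lower bound on the densities and a bound on the local complexity. In regular models it yields the theorem of BCD, together with a rate.
- Theorem 3.4 removes the complexity condition for analytic models with convergent designs of full support, and replaces the pseudo-observations by Gaussian ones.

Section 2 fixes the notation, and Section 3 contains the representations. Section 4 applies them to the mean squared error of focus estimators. The lower bound is in Section 5, limitations are discussed in Section 6, and three technical steps are proved in Section 7.

## 2 Preliminaries

Let $Y_1,\dots,Y_n$ be independent with $\tau$-quantiles $\theta_1,\dots,\theta_n$, where $\tau\in(0,1)$ is fixed. Let $F_i$ be the distribution function of $u_i=Y_i-\theta_i$. Put
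$$f_i=F_i'(0),\qquad \psi_i=\tau-\mathbb 1\{u_i\le0\},\qquad \rho_\tau(u)=u(\tau-\mathbb 1\{u<0\}).$$
A *model* is a nonempty compact set $\mathcal G\subset\mathbb R^n$. All of these objects may depend on $n$. A regression function $g(x;\beta)$, continuous in $\beta$, and a compact parameter set $\Theta_S$ define the model
$$\mathcal G_S=\{\eta(\beta):\beta\in\Theta_S\},\qquad \eta(\beta)=(g(x_1;\beta),\dots,g(x_n;\beta)).$$

We compare the two sets of fitted vectors
$$\hat{\mathcal G}=\operatorname*{argmin}_{\eta\in\mathcal G}\sum_{i=1}^n\rho_\tau(Y_i-\eta_i),\qquad
\tilde{\mathcal G}=\operatorname*{argmin}_{\eta\in\mathcal G}\sum_{i=1}^nf_i\Big(\theta_i+\frac{\psi_i}{f_i}-\eta_i\Big)^2. \tag{2.1}$$
Over a linear space the second problem produces the usual Bahadur linearization. Since neither minimizer need be unique, we define the remainder as
$$D=\max\{\|\hat\eta-\tilde\eta\|:\hat\eta\in\hat{\mathcal G},\ \tilde\eta\in\tilde{\mathcal G}\},$$
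where $\|\cdot\|$ is the Euclidean norm. The root mean square remainder is $D/\sqrt n$. The Rademacher width of a compact set $T\subset\mathbb R^n$ is
$$w(T)=E\max_{t\in T}|\langle\varepsilon,t\rangle|,$$
where $\varepsilon$ is a vector of independent symmetric signs. The letters $c,C$ denote positive constants whose values may change.

**Example 2.1** The Hill model
$$g(x;\beta)=\beta_4+\frac{\beta_1x^{\beta_3}}{\beta_2^{\beta_3}+x^{\beta_3}} \tag{2.2}$$
contains the EMAX model ($\beta_3=1$) and the Michaelis–Menten model ($\beta_3=1$, $\beta_4=0$). At $\beta_1=0$ the curve does not depend on $(\beta_2,\beta_3)$, so conditions (A3) and (A5) of BCD fail. They also fail for the two-compartment model $\beta_1e^{-\beta_2x}+\beta_3e^{-\beta_4x}$ when the two rates coincide, and for any design with fewer distinct points than parameters. Section 3.3 covers these cases.

## 3 Asymptotic properties

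We use the following assumptions, in which $K\ge1$ and $A\ge1$ do not depend on $n$.

**(B1)** For all $i$ we have $f_i>0$ and
$$|F_i(s)-\tau|\le K|s|,\qquad |F_i(s)-\tau-f_is|\le Ks^2\qquad(s\in\mathbb R).$$

**(B2)** We have $f_i\ge1/A$ for all $i$, and some $\eta^0\in\mathcal G$ satisfies $\|\eta^0-\theta\|_\infty\le A/\sqrt n$.

**(B3)** For all $\eta\in\mathcal G$ and all $R\ge1$,
$$\|\eta-\eta^0\|_\infty\le A\min\{1,\|\eta-\eta^0\|/\sqrt n\},\qquad w(\{t\in\mathcal G-\eta^0:\|t\|\le R\})\le AR.$$

Assumption (B1) holds for uniformly bounded error densities that are positive at zero and uniformly Lipschitz on a fixed neighborhood of zero. The second part of (B2) expresses local misspecification. It includes the local alternatives of BCD, but $\theta$ need not belong to any parametric family. Assumption (B3) bounds the local size of the model and says nothing about its shape.

### 3.1 A representation for arbitrary models

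**Theorem 3.1** *Assume (B1). Let $\mathcal G$ be any model, let $b>0$ satisfy $\|\eta-\theta\|_\infty\le b$ on $\mathcal G$, and put*
$$W=1+w(\mathcal G-\theta)+\max_{\eta\in\mathcal G}\|\eta-\theta\|^2.$$
*There is a constant $C$, depending only on $\tau$ and $K$, such that for all $n$ and all $r>0$*
$$P(D\ge r)\le C\,\frac{W\sqrt b}{r}. \tag{3.1}$$
*If $\mathcal G$ is convex, the lexicographically smallest $\hat\eta\in\hat{\mathcal G}$ and the unique $\tilde\eta\in\tilde{\mathcal G}$ also satisfy*
$$E\sum_{i=1}^nf_i(\hat\eta_i-\tilde\eta_i)^2\le CWb. \tag{3.2}$$

**Proof.** Put $T=\mathcal G-\theta$. In terms of $t=\eta-\theta$, the two problems in (2.1) maximize $H_j=X_j-L_j$ over $T$, where
$$\begin{aligned}
X_1(t)&=\sum_i\int_0^{t_i}\big(F_i(s)-\mathbb 1\{u_i\le s\}\big)\,ds,& L_1(t)&=\sum_i\int_0^{t_i}(F_i(s)-\tau)\,ds,\\
X_2(t)&=\sum_i\psi_it_i,& L_2(t)&=\frac12\sum_if_it_i^2 .
\end{aligned}$$
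The summands of $X_j$ are independent and centered. As functions of $t_i$ they are 1-Lipschitz and vanish at zero. Symmetrization, the contraction principle and the Khintchine–Kahane inequality [Ledoux and Talagrand (1991), Lemma 6.3 and Theorems 4.12 and 4.7] therefore give, for $l\ge1$,
$$\Big(E\max_T|X_j|^l\Big)^{1/l}\le4\Big(E\max_{t\in T}|\langle\varepsilon,t\rangle|^l\Big)^{1/l}\le C\sqrt l\,w(T). \tag{3.3}$$

Let $t^{(j)}$ be the lexicographically smallest maximizer of $H_j$. We prove two facts in the Appendix.

- The quantile regression fit nearly solves the least squares problem:
$$E\big[H_2(t^{(2)})-H_2(t^{(1)})\big]\le CWb. \tag{3.4}$$
- Near maximizers are rarely far from the maximizer. Let $\mathcal E_j(r)$ be the event that some $t\in T$ satisfies both $\|t-t^{(j)}\|\ge r$ and $H_j(t^{(j)})-H_j(t)\le\sqrt b\,\|t-t^{(j)}\|$. Then
$$P(\mathcal E_j(r))\le CW\sqrt b/r,\qquad j=1,2. \tag{3.5}$$

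By Markov's inequality, the nonnegative difference in (3.4) exceeds $r\sqrt b$ with probability at most $CW\sqrt b/r$. Suppose that it does not, and that neither $\mathcal E_1(r)$ nor $\mathcal E_2(r)$ occurs. Then every maximizer of $H_j$ is at distance less than $r$ from $t^{(j)}$. Also $\|t^{(1)}-t^{(2)}\|<r$, since otherwise $t=t^{(1)}$ would show that $\mathcal E_2(r)$ occurs. Hence $D<3r$, which proves (3.1).

If $T$ is convex, the first order condition at $t^{(2)}$ gives
$$H_2(t^{(2)})-H_2(t)\ge\frac12\sum_if_i(t_i-t_i^{(2)})^2\qquad(t\in T).$$
Thus (3.2) follows from (3.4). □

### 3.2 The remainder under local misspecification

In applications Theorem 3.1 is used on the part of the model that the estimators can reach.

**Theorem 3.2** *Assume (B1)–(B3). There are constants $c,C$, depending only on $\tau$, $K$ and $A$, such that for all $n$, all $R>0$ and all $y\ge2$*
$$P\Big(\max_{\eta\in\hat{\mathcal G}\cup\tilde{\mathcal G}}\|\eta-\theta\|>R\Big)\le Ce^{-cR^2}, \tag{3.6}$$
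$$P\big(D/\sqrt n>yn^{-3/4}\big)\le C\,\frac{(\log y)^{5/4}}{y}. \tag{3.7}$$

**Proof.** Put $t^0=\eta^0-\theta$ and $T_R=\{t\in T:\|t\|\le R\}$. By (B2) and (B3) we have $\|t^0\|\le A$ and $T\subset[-2A,2A]^n$. For $R\ge A$ they also give
$$\max_{t\in T_R}\|t\|_\infty\le3AR/\sqrt n,\qquad w(T_R)\le3AR. \tag{3.8}$$

For $|s|\le1/(2AK)$ we have $|F_i(s)-\tau|\ge|s|/(2A)$. As $F_i$ is monotone, $|F_i(s)-\tau|\ge c|s|$ on $[-2A,2A]$. Consequently
$$c\|t\|^2\le L_j(t)\le K\|t\|^2/2\qquad(t\in T,\ j=1,2).$$
Let $R$ exceed a sufficiently large constant, and suppose that $H_j$ has a maximizer $t$ with $R<\|t\|\le2R$. Then $H_j(t)\ge H_j(t^0)$ forces $\max_{T_{2R}}|X_j|\ge cR^2/4$. By (3.3) and (3.8), this has probability at most $(C\sqrt l/R)^l$. We choose $l=(R/(eC))^2$ and sum over the radii $R,2R,4R,\dots$ to obtain (3.6). Bounded values of $R$ are covered by enlarging $C$.

If all maximizers of $H_1$ and $H_2$ lie in $T_R$, they are exactly the maximizers over $T_R$. We apply Theorem 3.1 to $\theta+T_R$, with $b=3AR/\sqrt n$ and $W\le CR^2$. This gives
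$$P(D>yn^{-1/4})\le Ce^{-cR^2}+CR^{5/2}/y .$$
Taking for $R$ a large multiple of $\sqrt{\log y}$ proves (3.7). □

In a regular model the projection can be linearized.

**Corollary 3.3** *Let $\beta_0$ be an interior point of a fixed compact set $\Theta_S$. Suppose that, uniformly in $x$, the function $g(x;\cdot)$ is Lipschitz on $\Theta_S$ and has a Lipschitz gradient near $\beta_0$. Assume that for large $n$ conditions (B1) and (B2) hold with $\eta^0=\eta(\beta_0)$, and that for some $k_1>0$*
$$\|\eta(\beta)-\eta^0\|^2\ge k_1n\|\beta-\beta_0\|^2\qquad(\beta\in\Theta_S). \tag{3.9}$$
*Put $m_i=\nabla_\beta g(x_i;\beta_0)$ and*
$$Q_n=\frac1n\sum_if_im_im_i^\top,\qquad \Gamma_n=\frac1{\sqrt n}\sum_im_i\{\psi_i+f_i(\theta_i-\eta_i^0)\}.$$
*Then every quantile regression estimator $\hat\beta_S$ satisfies*
$$\sqrt n(\hat\beta_S-\beta_0)=Q_n^{-1}\Gamma_n+O_P(n^{-1/4}). \tag{3.10}$$

**Proof.** Write $v=\sqrt n(\beta-\beta_0)$. We use the following case of Dudley's entropy bound. Let the $a_i$ be independent, centered and bounded by one. Let the functions $e_i$ be $\lambda$-Lipschitz on a subset of $\{\|v\|\le R\}$ containing zero, with $e_i(0)=0$. Then
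$$E\sup_v\Big|\sum_ia_ie_i(v)\Big|\le C\lambda R\sqrt n,$$
where $C$ depends only on the dimension of $v$.

Together with (3.9) and the Lipschitz property of $g$, this verifies (B3). By (3.6) and (3.9), the maximizers $\hat v$ of $H_1$ and $\tilde v$ of $H_2$ are $O_P(1)$. Letting $\beta\to\beta_0$ in (3.9) gives $n^{-1}\sum m_im_i^\top\ge k_1I$. Hence $Q_n\ge(k_1/A)I$ and $v_n:=Q_n^{-1}\Gamma_n=O_P(1)$.

For fixed $R$, the functions $e_i(v)=\eta_i(\beta)-\eta_i^0-m_i^\top v/\sqrt n$ are $O(1/n)$-Lipschitz on $\{\|v\|\le R\}$. The entropy bound shows that, uniformly on this ball,
$$H_2(\eta(\beta)-\theta)-H_2(t^0)=v^\top\Gamma_n-\tfrac12v^\top Q_nv+O_P(n^{-1/2}).$$
The point $v_n$ is admissible with probability tending to one. Comparing the values at $\tilde v$ and $v_n$ gives $\|\tilde v-v_n\|^2=O_P(n^{-1/2})$. Finally, by (3.7),
$$\sqrt{k_1}\,\|\hat v-\tilde v\|\le D+\|e(\hat v)\|+\|e(\tilde v)\|=O_P(n^{-1/4}).\qquad\square$$

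Under the local alternatives and the convergence condition (A3) of BCD, the Lindeberg theorem applied to (3.10) gives their Theorem 3.2. Here we read their conditions uniformly: the derivatives of $g$ are bounded in $x$, the densities at the quantile are bounded away from zero, and $\beta_0$ is interior.

### 3.3 Gaussian approximation without identifiability

We now drop (3.9) and the interior point condition. Let $\|h\|_{\mathcal X}=\sup_{x\in\mathcal X}|h(x)|$, and consider the following assumptions.

**(C1)** The design space $\mathcal X$ is a compact metric space. The empirical distributions of $x_1,\dots,x_n$ converge weakly to a probability measure with support $\mathcal X$.

**(C2)** The set $\Theta\subset\mathbb R^q$ is compact. For some open $U\subset\mathbb C^q$ containing $\Theta$, the function $g$ has a continuous extension to $\mathcal X\times U$ that is holomorphic in $\beta$.

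The set $\mathcal X$ may be finite. No differentiability in $x$ is required.

**Theorem 3.4** *Assume (B1), (C1) and (C2), and fix $A$. For every $n\ge n_0$ there are independent $\mathcal N(0,\tau(1-\tau))$ variables $Z_1,\dots,Z_n$, on an extension of the probability space, with the following property. Let $\Theta_S\subset\Theta$ be any compact set such that $\mathcal G_S$ satisfies (B2). Let $\hat\beta_S$ and $\bar\beta_S$ be any measurable minimizers over $\Theta_S$ of*
$$\sum_i\rho_\tau(Y_i-g(x_i;\beta))\qquad\text{and}\qquad\sum_if_i\Big(\theta_i+\frac{Z_i}{f_i}-g(x_i;\beta)\Big)^2,$$
*respectively. Then for all $y\ge2$*
$$P\big(\|g(\cdot;\hat\beta_S)-g(\cdot;\bar\beta_S)\|_{\mathcal X}>yn^{-3/4}\big)\le C\,\frac{(\log y)^{5/4}}y. \tag{3.11}$$
*The constants $n_0$ and $C$ depend only on $\tau,K,A,g,\Theta$ and the sequence of designs.*

**Proof.** In the Appendix we construct functions $\phi_k:\mathcal X\to\mathbb R$ with $\|\phi_k\|_{\mathcal X}\le C\exp(-ck^{1/(2q)})$ such that every difference $h=g(\cdot;\beta)-g(\cdot;\beta')$, with $\beta,\beta'\in\Theta$, satisfies
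$$h=\|h\|_{\mathcal X}\sum_{k\ge1}c_k\phi_k\quad\text{for some } c_k\in[-1,1], \tag{3.12}$$
$$\|h\|_{\mathcal X}\le C\|\eta(\beta)-\eta(\beta')\|/\sqrt n\quad\text{for } n\ge n_0. \tag{3.13}$$
Put $T=\mathcal G_S-\theta$. It follows that for all $a\in\mathbb R^n$ and $t,t'\in T$
$$|\langle a,t-t'\rangle|\le C\Lambda(a)\|t-t'\|,\qquad \Lambda(a):=\sum_k\Big|\frac1{\sqrt n}\sum_ia_i\phi_k(x_i)\Big|. \tag{3.14}$$

For $a=\varepsilon$ and for $a=Z$, Minkowski's inequality gives $(E\Lambda(a)^l)^{1/l}\le C\sqrt l$. The case $a=\varepsilon$, together with (3.13) and the boundedness of $g$, verifies (B3) after enlarging $A$. So Theorem 3.2 applies, with constants that do not depend on $\Theta_S$ or $\theta$. The case $a=Z$ gives
$$\Big(E\max_{t\in T_R}|\langle Z,t\rangle|^l\Big)^{1/l}\le C\sqrt l\,R\qquad(R\ge A).$$
Hence the proof of (3.6) also applies to $\bar t=\eta(\bar\beta_S)-\theta$, which maximizes $\langle Z,t\rangle-L_2(t)$.

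To construct $Z$ we use the coupling of Zaitsev (1987), in the form (1.1) of Berthet and Mason (2006). Consider a sum of independent centered vectors in $\mathbb R^N$, each of norm at most $B$, and let $\delta>0$. The sum can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\delta$ with probability at most $C_1N^2\exp\{-C_2\delta/(N^2B)\}$. The constants $C_1,C_2>0$ are universal.

Take $N=\lceil(\log n)^{2q+1}\rceil$ and $\Phi_i=(\phi_k(x_i))_{k\le N}$. Apply the coupling to $n^{-1/2}\sum\psi_i\Phi_i$, with $B=C/\sqrt n$ and $\delta=n^{-1/3}$. Then draw $Z$ from the conditional law of a $\mathcal N(0,\tau(1-\tau)I_n)$ vector, given that $n^{-1/2}\sum Z_i\Phi_i$ equals the coupled Gaussian vector. This construction does not involve $\Theta_S$.

The terms of $\Lambda(\psi-Z)$ with $k>N$ have total expectation at most $C\sum_{k>N}\|\phi_k\|_{\mathcal X}\le Cn^{-2}$. Thus, with probability at least $1-C/n$,
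$$\Lambda(\psi-Z)\le\sqrt N\,n^{-1/3}+n^{-1}.$$
On this event, the optimality of $\bar t$ and (3.14) give, for $n\ge n_0$,
$$H_2(t^{(2)})-H_2(\bar t)\le\langle\psi-Z,t^{(2)}-\bar t\rangle\le n^{-1/4}\|t^{(2)}-\bar t\|.$$
We apply (3.5) to $T_R$, where $b=3AR/\sqrt n\ge n^{-1/2}$, and obtain
$$P\big(\|\bar t-t^{(2)}\|>yn^{-1/4}\big)\le Ce^{-cR^2}+CR^{5/2}/y+C/n.$$
Since $T$ has diameter $O(\sqrt n)$, only $y=O(n^{3/4})$ matters, and then $C/n\le C/y$. We choose $R$ as in the proof of (3.7). Combining the result with (3.7) and (3.13) proves (3.11). □

The same $Z$ serves all submodels. By a union bound, any fixed number of competing fits is therefore approximated jointly.

## 4 The risk of focus estimators

The FIC of Claeskens and Hjort (2003) ranks submodels by the mean squared error of a limit law. Theorem 3.4 allows us to approximate the actual mean squared error, also near points where identification fails.

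Let $\mu$ be a functional of the regression curve with
$$|\mu(h)-\mu(h')|\le\|h-h'\|_{\mathcal X}.$$
Up to scaling, this covers the area under the curve, the response at a given dose and the maximal response. Put $\hat\mu_S=\mu(g(\cdot;\hat\beta_S))$ and $\bar\mu_S=\mu(g(\cdot;\bar\beta_S))$.

**Corollary 4.1** *In the setting of Theorem 3.4 write $\eta^0=\eta(\beta_0)$. Suppose that the target value satisfies $|\mu_{true}-\mu(g(\cdot;\beta_0))|\le A/\sqrt n$. Then, with the same uniformity,*
$$\big|nE(\hat\mu_S-\mu_{true})^2-nE(\bar\mu_S-\mu_{true})^2\big|\le Cn^{-1/4}(\log n)^{11/4}.$$

**Proof.** Put $a=\sqrt n(\hat\mu_S-\mu_{true})$ and $a'=\sqrt n(\bar\mu_S-\mu_{true})$. By (3.13), (3.6) and its analogue for $\bar t$, both have tails bounded by $Ce^{-cR^2}$. Let $R$ be a large multiple of $\sqrt{\log n}$. The event $\max(|a|,|a'|)>R$ then contributes $O(1/n)$ to $E|a^2-a'^2|$. On its complement
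$$|a^2-a'^2|\le2R\min(|a-a'|,2R).$$
Integrating (3.11) shows that this minimum has expectation at most $Cn^{-1/4}(\log n)^{9/4}$. □

**Example 4.2** In the Hill model (2.2), let $\mathcal X\subset[0,\infty)$ and $\Theta$ be compact, with $\beta_2,\beta_3>0$ on $\Theta$. The map $(x,\beta_3)\mapsto x^{\beta_3}$ is continuous on $\mathcal X\times\{\operatorname{Re}\beta_3>0\}$ and holomorphic in $\beta_3$. By compactness, the denominator in (2.2) has no zero for $x\in\mathcal X$ and $\beta$ in a complex neighborhood of $\Theta$. So (C2) holds. Under (B1), (B2) and (C1), Theorem 3.4 and Corollary 4.1 apply to all four candidate models of BCD, uniformly in the effect size $\beta_1$.

Statements about parameters can be read off as well. For the Michaelis–Menten model and $x>0$,
$$\frac{(\beta_2+x)(\beta_2'+x)}x\{g(x;\beta)-g(x;\beta')\}=(\beta_1-\beta_1')(x+\beta_2')+\beta_1'(\beta_2'-\beta_2).$$
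If $\mathcal X$ contains two positive doses, (3.11) therefore gives
$$|\hat\beta_1-\bar\beta_1|+|\bar\beta_1|\,|\hat\beta_2-\bar\beta_2|=O_P(n^{-3/4}).$$
This holds whether the effect is zero, of order $n^{-1/2}$, or fixed.

## 5 A finite sample lower bound

The next result shows that (3.1) has the right order for arbitrarily large $W$, arbitrarily small $b$, and $r$ of any order between $\sqrt b$ and 1.

Let the errors be uniform on $[-\tau,1-\tau]$, so that (B1) holds with $f_i=1$ and $K=1/\min(\tau,1-\tau)$. Split $n=dm$ observations into $d$ blocks of size $m$. For an integer $J$ with $1\le J\le m^{1/4}$, let $\mathcal G-\theta$ consist of the vectors that are constant on each block, with values in the grid
$$a_j=(1+j/J)/\sqrt m,\qquad j=0,\dots,J.$$
Here we may take $b=2/\sqrt m$, and $4d\le W\le7d$.

**Theorem 5.1** *There are $c>0$ and $m_0$, depending only on $\tau$, such that for all $m\ge m_0$, all $d\ge1$ and $r=1/J$*
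$$P(D\ge r)\ge c\min\{1,W\sqrt b/r\}.$$

**Proof.** Consider one block, and regard $H_1$ and $H_2$ as concave functions of the common value of the coordinates. Put $\Sigma=\sum_{i\le m}\psi_i$ and $\Delta=1/(J\sqrt m)$. For $0\le j<J$ define
$$z_j=\frac{m(a_j+a_{j+1})}2,\qquad N_j=\sum_{i\le m}\frac1\Delta\int_{a_j}^{a_{j+1}}\mathbb 1\{0<u_i\le s\}\,ds.$$
Then
$$H_1(a_{j+1})-H_1(a_j)=\Delta(\Sigma-N_j),\qquad H_2(a_{j+1})-H_2(a_j)=\Delta(\Sigma-z_j).$$
If $N_j<\Sigma<z_j$, all grid maximizers of $H_1$ are at least $a_{j+1}$, and all those of $H_2$ are at most $a_j$. The fits on the block then differ by at least $\sqrt m\,\Delta=r$.

The points $z_j$ lie in $[\sqrt m,2\sqrt m]$ and have spacing $\sqrt m/J\ge m^{1/4}$. Hence the events $\mathcal B_j=\{z_j-m^{1/4}\le\Sigma<z_j\}$ are disjoint. By the local limit theorem for the binomial law, $P(\mathcal B_j)\ge cm^{-1/4}$.

Given $\psi$, the variable $N_j$ is a sum of $m(1-\tau)+\Sigma$ independent, identically distributed terms in $[0,1]$. Each has mean $z_j/(m(1-\tau))$ and equals one with probability at least $m^{-1/2}$. On $\mathcal B_j$ the conditional mean of $N_j$ is thus $z_j+O(1)$, and its conditional variance is of exact order $\sqrt m$. For large $m$ the Berry–Esseen theorem gives
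$$P(N_j<z_j-m^{1/4}\mid\psi)\ge c\quad\text{on }\mathcal B_j.$$
So the fits on one block differ by at least $r$ with probability $\pi\ge cJm^{-1/4}$. Both problems separate over the independent blocks, and therefore
$$P(D\ge r)\ge1-(1-\pi)^d\ge\tfrac12\min(1,d\pi).$$
Since $W\sqrt b/r$ is of order $dJm^{-1/4}$, the proof is complete. □

For $d=1$ these models satisfy (B2) and (B3) with $A=2$. Thus the rate $n^{-3/4}$ in (3.7) cannot be improved, and the tail in $y$ is optimal up to the logarithmic factor.

## 6 Discussion

Classical proofs linearize the check loss and the regression function in one step. Theorem 3.1 separates these tasks and shows that the first needs no regularity of the model. Differentiability and identifiability are needed only if the resulting projection is to be linear.

The results have three limitations. First, optimality is proved for the representation through the scores $\psi_i$, and not for the Gaussian coupling. In linear models Portnoy (2012) obtains a faster Gaussian approximation under further conditions. Second, Corollary 4.1 does not cover the minimum effective dose near a flat curve, where this functional is not Lipschitz. Third, the Gaussian risk in Corollary 4.1 depends on $\theta$ and the $f_i$. We have not constructed an estimator of it, which would be the next step towards an FIC that remains valid under weak identification.

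## 7 Appendix: Proofs of the technical steps

### 7.1 Proof of (3.4)

The proof combines the monotonicity argument of Topkis (1978) with the device behind Hoeffding's covariance identity [see Lehmann (1966)]. Submodularity is also used, for quantile total variation denoising, by Ghoshal and Chatterjee (2026).

We first show that $t_i^{(j)}$ is nondecreasing in $u_i$ when the other errors are fixed. Suppose that $t$ is selected at $u_i$, that $t'$ is selected at $u_i'>u_i$, and that $t_i>t_i'$. The difference $H_j(t)-H_j(t')$ is nondecreasing in the $i$-th error. It is nonnegative at $u_i$ and nonpositive at $u_i'$, so it vanishes at both. Hence $t$ and $t'$ are maximizers in both problems. The lexicographic rule then gives $t=t'$, a contradiction.

Condition on the errors other than $u_i$, and put $v=t_i^{(j)}$ and $G(s)=P(v\le s)$. By monotonicity, the events $\{v\le s\}$ and $\{u_i\le s'\}$ are nested for all $s,s'$. The covariance of their indicators is therefore $\gamma(G(s),F_i(s'))$, where
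$$\gamma(a,z)=\min(a,z)-az=\min\{a(1-z),\,z(1-a)\}.$$
We use the identity $\int_0^vh(s)\,ds=\int_{-b}^b(\mathbb 1\{s\ge0\}-\mathbb 1\{v\le s\})h(s)\,ds$. By Fubini's theorem,
$$E\int_0^v\big(F_i(s)-\mathbb 1\{u_i\le s\}\big)ds=\int_{-b}^b\gamma(G(s),F_i(s))\,ds,\qquad E\psi_iv=\int_{-b}^b\gamma(G(s),\tau)\,ds.$$

Put $\kappa=Kb/\min(\tau,1-\tau)$. For $|s|\le b$, both $F_i(s)/\tau$ and $(1-F_i(s))/(1-\tau)$ lie in $[1-\kappa,1+\kappa]$. The second formula for $\gamma$ shows that
$$|\gamma(G(s),F_i(s))-\gamma(G(s),\tau)|\le\kappa\,\gamma(G(s),\tau).$$
We integrate, remove the conditioning and sum over $i$. With (3.3) this gives
$$\big|E\big[X_1(t^{(j)})-X_2(t^{(j)})\big]\big|\le\kappa\,EX_2(t^{(j)})\le Cb\,w(T),\qquad j=1,2. \tag{7.1}$$

By (B1) we also have $|L_1(t)-L_2(t)|\le Kb\|t\|^2/3$ on $T$. Since $H_1(t^{(1)})\ge H_1(t^{(2)})$,
$$H_2(t^{(2)})-H_2(t^{(1)})\le(H_1-H_2)(t^{(1)})-(H_1-H_2)(t^{(2)}).$$
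Taking expectations and using (7.1) proves (3.4). □

### 7.2 Proof of (3.5)

This inequality is a quantitative relative of the uniqueness of the Gaussian argmax [Kim and Pollard (1990)] and of the stability of near minimizers over Donsker classes [Caponnetto and Rakhlin (2006)]. Perturbing the noise in order to study near maximizers is a theme of Chatterjee (2014).

We drop the index $j$, and write $t^*$ for the selected maximizer and $X(t)=\sum\xi_i(t_i)$. Put
$$\sigma^2=\frac{\tau(1-\tau)}4,\qquad b_0=\min\Big\{\frac{\min(\tau,1-\tau)}{2K},\frac{\sigma^2}{256}\Big\}.$$
The diameter of $T$ is at most $W$, so $\mathcal E(r)$ is empty for $r>W$. For large $C$ the claim is therefore trivial if $b>b_0$. It is also trivial if $r<\sqrt b$. Assume from now on that $b\le b_0$ and $r\ge\sqrt b$.

For $s,s'\in[-b,b]$, the increment $\xi_i(s)-\xi_i(s')$ is constant on $\{u_i\le-b\}$ and on $\{u_i>b\}$, and the two constants differ by $|s-s'|$. These events have probabilities at least $\tau/2$ and $(1-\tau)/2$. Hence
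$$\operatorname{Var}\{\xi_i(s)-\xi_i(s')\}\ge\sigma^2(s-s')^2. \tag{7.2}$$

Put $\delta=2r\sqrt b$. Let $\mathcal A(r)$ be the event that some $t\in T$ has $\|t-t^*\|\ge r$ and $H(t^*)-H(t)\le\delta$. Since $\mathcal E(r)\subset\bigcup_{k\ge0}\mathcal A(2^kr)$, it suffices to prove the bound for $\mathcal A(r)$.

Let $I_1,\dots,I_n$ be independent Bernoulli variables with mean $p=256b/\sigma^2\le1$. Let $u'$ be a copy of $u$, with $u,u',I$ independent, and let $\xi_i'$ be the summands computed from $u'$. Define $H'$ by replacing $u_i$ with $u_i'$ whenever $I_i=1$. Then $H'$ has the same law as $H$, and $E[H'(t^*)\mid u]=H(t^*)-pX(t^*)$. With $M=\max_T|X|$ we obtain
$$E\big[\max_TH'-H'(t^*)\big]=p\,EX(t^*)\le p\,EM. \tag{7.3}$$

Now fix $u\in\mathcal A(r)$ and a point $t$ as in the definition of this event. Put $d_i=\xi_i(t_i)-\xi_i(t_i^*)$ and $d_i'=\xi_i'(t_i)-\xi_i'(t_i^*)$. Then
$$H'(t)-H'(t^*)\ge V-\delta-2pM,\qquad V=\sum_i\{I_id_i'-(I_i-p)d_i\}.$$
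Given $u$, the summands of $V$ are independent, centered and bounded by $4b$. By (7.2), the conditional variance $\omega^2$ of $V$ satisfies
$$\omega^2=\sum_i\{p\,E[d_i'^2\mid u]+p(1-p)d_i^2\}\ge p\sigma^2r^2=64\delta^2.$$
In particular $\omega\ge16b$, so that $E[V^4\mid u]\le3\omega^4+16b^2\omega^2\le4\omega^4$. Hölder's inequality gives $E[|V|\mid u]\ge\omega/2$. As $V$ is centered, $E[V_+\mid u]\ge\omega/4\ge2\delta$.

Since $\max_TH'-H'(t^*)$ is always nonnegative, we conclude that for every $u$
$$E\big[\max_TH'-H'(t^*)\mid u\big]\ge\delta\,\mathbb 1_{\mathcal A(r)}-2pM.$$
Comparing this with (7.3) and using (3.3), we find
$$P(\mathcal A(r))\le3p\,EM/\delta\le Cw(T)\sqrt b/r.\qquad\square$$

### 7.3 Proof of (3.12) and (3.13)

We use a version of Cartan's division with bounds [see Gunning and Rossi (1965), Chapter II], which we derive from the fact that the ring of holomorphic germs at a point is Noetherian. The use of finitely generated ideals for singular statistical models follows Watanabe (2009).

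Write $z=(\beta,\beta')$ and $h(x;z)=g(x;\beta)-g(x;\beta')$. Fix $z_0\in\Theta^2$. Let $P_l$ be the open polydisc with center $z_0$ and radius $\varrho/l$, where $\varrho$ is so small that $\overline{P_1}\subset U^2$. For $\nu$ in the Banach space $\ell^1(\mathcal X)$, the function $h_\nu(z)=\sum_x\nu(x)h(x;z)$ is holomorphic on $P_1$, and
$$|h_\nu(z)|\le\|\nu\|_1\,\|h(\cdot;z)\|_{\mathcal X}. \tag{7.4}$$
The ideal generated by the germs of all $h_\nu$ at $z_0$ is generated by finitely many of them. Call these $e_j=h_{\nu_j}$, scaled so that $\|\nu_j\|_1\le1$.

Let $B_l$ be the set of $\nu$ for which $h_\nu=\sum_ja_je_j$ on $P_l$, with holomorphic functions $a_j$ bounded by $l$. The sets $B_l$, $l\in\mathbb N$, are convex and symmetric, and they cover $\ell^1(\mathcal X)$. They are closed by Montel's theorem. By Baire's theorem, some $B_l$ contains a ball around zero. Applying this to multiples of point masses gives
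$$h(x;z)=\sum_ja_j(x;z)e_j(z)\qquad(x\in\mathcal X,\ z\in P_l),$$
where the $a_j$ are holomorphic in $z$ and bounded uniformly in $(x,z)$.

We expand the $a_j$ in power series. By Cauchy's estimates, for $z\in P_{2l}$,
$$h(x;z)=\sum_j\sum_{\alpha\in\mathbb N_0^{2q}}a_{j\alpha}(x)\Big(\frac{2l(z-z_0)}\varrho\Big)^\alpha e_j(z),\qquad\|a_{j\alpha}\|_{\mathcal X}\le C2^{-|\alpha|}.$$
By (7.4), the coefficient of $a_{j\alpha}(x)$ has modulus at most $\|h(\cdot;z)\|_{\mathcal X}$. For $z\in\Theta^2$ the left side is real, so we may take real parts.

Finitely many of the polydiscs $P_{2l}$ cover $\Theta^2$. Let $\phi_1,\phi_2,\dots$ list the real and imaginary parts of all the corresponding $a_{j\alpha}$, in order of increasing $|\alpha|$. At most $C(s+1)^{2q}$ of them have $|\alpha|\le s$. This proves (3.12) with the stated decay.

By (3.12), the nonzero differences, normalized to $h/\|h\|_{\mathcal X}$, form a totally bounded set in the supremum norm. They are continuous, so their closure $\mathcal H$ is a compact subset of the unit sphere of $C(\mathcal X)$. Let $\lambda$ be the limiting design measure. Since it has full support, $\int h^2d\lambda$ is bounded away from zero on $\mathcal H$. By weak convergence and compactness, $n^{-1}\sum_ih(x_i)^2\to\int h^2d\lambda$ uniformly on $\mathcal H$. This proves (3.13). □
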